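# Short Spectral Proofs of the Validity Conditions for the Multivariate Matérn Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate Matérn model defines a covariance function for only some values of its parameters. Emery, Porcu and White found sufficient conditions that apply in every dimension and to any number of components. We give short, self-contained proofs of all their conditions, working on the spectral density alone. The general conditions with a matrix-valued hyperparameter follow from one application of Euler's gamma integral. The conditions on Bernstein matrices follow from the logarithmic series and a subadditivity inequality. The conditions for a common smoothness parameter follow, in a slightly stronger form, from the Laplace transform of $1-\cos t$. No covariance outside the Matérn family is used.

## 1. Introduction

### 1.1 Motivation and Context

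A geostatistical model for $p$ coregionalized variables, such as the grades of several metals in a deposit, requires a $p\times p$ matrix of direct and cross-covariances. In the multivariate Matérn model of Gneiting et al. (2010), each entry is a Matérn function with its own sill, scale and smoothness. These parameters cannot be chosen freely, because the matrix-valued function must be positive semidefinite. Gneiting et al. (2010) determined the admissible parameters for $p=2$. For larger $p$, one relies on sufficient conditions.

### 1.2 Proving Validity: State of the Art

Apanasovich et al. (2012) obtained such conditions by applying Schur's product theorem and conditionally negative semidefinite matrices to the spectral density. Emery et al. (2022) found further conditions, which can allow much stronger cross-correlations. Their main result, Theorem 2, consists of two sets of conditions, (A) and (B), for the full model. Their Theorem 3 specializes (B), and their Theorem 1 deals with a common smoothness parameter.

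The original proofs follow three different routes. Theorem 2B goes through scale mixtures of multivariate Gaussian covariances. Theorem 2A rests on the calculus of Bernstein functions, in particular on a product theorem of Porcu and Schilling (2011). Theorem 1 goes through compactly supported covariances and a change of dimension. Mixture arguments also underlie later constructions (Dörr and Schlather, 2022; Yarger and Bhadra, 2023). We know of no earlier simplification of these three proofs.

### 1.3 Our Contribution

We prove the three theorems at full strength by one method. The spectral density is written as an element-wise product of two matrices. The first is positive semidefinite by hypothesis. The second is built from matrices $\exp(-\boldsymbol E)$ with $\boldsymbol E$ conditionally negative semidefinite. For Theorem 2B, the whole argument is the single identity (8). Table 1 shows what each proof requires.

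| Result | Emery et al. (2022) | This paper |
|---|---|---|
| Theorem 1 | Askey mixtures in dimension $d+2\nu-1$; Wendland covariances and their hypergeometric spectral densities; transitive upgrading (montée); a Bessel mixture for noninteger $2\nu$ | Laplace transform of $1-\cos t$; gamma and beta integrals |
| Theorem 2A | Composition theorem for Bernstein functions; Porcu–Schilling product theorem; Schoenberg–Bochner theorem on isotropic variograms | Integral form of a Bernstein function; series of $\ln(1-x)$; inequality (7) |
| Theorems 2B and 3 | Gaussian mixture representation of the Matérn function; validity lemma for the multivariate Gaussian model; two factorizations, for two ranges of the mixing variable | Gamma integral |

*Table 1: Tools needed in addition to the Matérn spectral density, Schur's product theorem and Schoenberg's lemma, which both papers use.*

Section 2 fixes the notation and Section 3 states the theorems. Section 4 compares the proofs and identifies what is borrowed, and Section 5 concludes. Two lemmas are proved in Appendix A and the theorems in Appendix B.

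## 2. Background

Products, quotients, powers and functions of $p\times p$ matrices are always **element-wise**, except in quadratic forms $\boldsymbol x^\top\boldsymbol A\boldsymbol y$. The all-ones matrix is $\boldsymbol 1$, and a scalar added to a matrix is added to every entry.

### 2.1 The Matérn Correlation Function

For $\alpha,\nu>0$, the Matérn correlation function in $\mathbb R^d$ is

$$
k(\boldsymbol h;\alpha,\nu)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\alpha\|\boldsymbol h\|)^\nu\mathcal K_\nu(\alpha\|\boldsymbol h\|)
=\int_{\mathbb R^d}\cos\langle\boldsymbol h,\boldsymbol\omega\rangle\,\widetilde k(\boldsymbol\omega;\alpha,\nu)\,\mathrm d\boldsymbol\omega. \tag{1}
$$

Here $\mathcal K_\nu$ is the modified Bessel function of the second kind, and the spectral density is (Matérn, 1986; Lantuéjoul, 2002)

$$
\widetilde k(\boldsymbol\omega;\alpha,\nu)=\frac{\Gamma(\nu+d/2)}{\pi^{d/2}\,\Gamma(\nu)}\,
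\frac{\alpha^{2\nu}}{(\alpha^2+\|\boldsymbol\omega\|^2)^{\nu+d/2}}. \tag{2}
$$

In particular, $k(\boldsymbol h;\alpha,1/2)=\exp(-\alpha\|\boldsymbol h\|)$.

### 2.2 The Multivariate Matérn Model

Let $\boldsymbol\alpha,\boldsymbol\nu,\boldsymbol\sigma$ be real symmetric $p\times p$ matrices, the first two with positive entries. The multivariate Matérn model is

$$
\mathbf K(\boldsymbol h)=[\sigma_{ij}\,k(\boldsymbol h;\alpha_{ij},\nu_{ij})]_{i,j=1}^p,\qquad \boldsymbol h\in\mathbb R^d. \tag{3}
$$

It is *valid* if $\sum_{k,l}\boldsymbol x_k^\top\mathbf K(\boldsymbol y_k-\boldsymbol y_l)\boldsymbol x_l\ge0$ for all finite families of points $\boldsymbol y_k\in\mathbb R^d$ and vectors $\boldsymbol x_k\in\mathbb R^p$. With $w=\|\boldsymbol\omega\|^2$, its spectral density is

$$
\widetilde{\mathbf K}(\boldsymbol\omega)=\frac{\boldsymbol\sigma\,\boldsymbol\alpha^{2\boldsymbol\nu}}{\pi^{d/2}\,\Gamma(\boldsymbol\nu)}\,
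\frac{\Gamma(\boldsymbol\nu+d/2)}{(\boldsymbol\alpha^2+w)^{\boldsymbol\nu+d/2}}. \tag{4}
$$

The model is valid as soon as (4) is positive semidefinite for every $w\ge0$. Indeed, by (1), the double sum above equals $\int(\boldsymbol u^\top\widetilde{\mathbf K}\boldsymbol u+\boldsymbol v^\top\widetilde{\mathbf K}\boldsymbol v)\,\mathrm d\boldsymbol\omega$, where $\boldsymbol u=\sum_k\cos\langle\boldsymbol y_k,\boldsymbol\omega\rangle\,\boldsymbol x_k$ and $\boldsymbol v=\sum_k\sin\langle\boldsymbol y_k,\boldsymbol\omega\rangle\,\boldsymbol x_k$.

### 2.3 Conditionally Negative Semidefinite and Bernstein Matrices

A real symmetric matrix $\boldsymbol A$ is *conditionally negative semidefinite* if $\boldsymbol x^\top\boldsymbol A\boldsymbol x\le0$ whenever $\sum_ix_i=0$. Examples are $\boldsymbol 1$, and $\boldsymbol 1-\boldsymbol P$ for any positive semidefinite $\boldsymbol P$. The conditionally negative semidefinite matrices form a closed convex cone. So do the positive semidefinite matrices, which are moreover stable under element-wise products, by Schur's theorem. A closed convex cone of matrices contains every convergent integral of its elements against a positive measure.

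A *Bernstein function* is a continuous function $B:[0,\infty)\to[0,\infty)$ whose derivative is completely monotonic on $(0,\infty)$. Every such function has the form

$$
B(x)=B(0)+bx+\int_{(0,\infty)}(1-e^{-ax})\,\mu(\mathrm da), \tag{5}
$$

with $b\ge0$ and $\mu$ a positive measure for which the integral converges (Schilling et al., 2010, Theorem 3.2). The matrix $[B(\|\boldsymbol s_i-\boldsymbol s_j\|)]_{i,j=1}^p$ is called a *Bernstein matrix* with supporting points $\boldsymbol s_1,\dots,\boldsymbol s_p$. These points may lie in any Euclidean space $\mathbb R^n$.

## 3. Sufficient Validity Conditions for the Multivariate Matérn Model

The theorems are numbered as in the arXiv version of Emery et al. (2022). Theorems 2 and 3 are theirs, and Theorem 1 is a slight strengthening of theirs. The integers $d,p\ge1$ are arbitrary.

**Theorem 1** (parsimonious model). *Let $\boldsymbol\nu=\nu\boldsymbol 1$ with $\nu>0$. Suppose that*

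1. *$\boldsymbol\alpha$ is conditionally negative semidefinite;*
2. *$\boldsymbol\sigma\boldsymbol\alpha^\kappa$ is positive semidefinite for some real $\kappa\ge2\nu+\lceil\nu+d/2\rceil$.*

*Then (3) is valid in $\mathbb R^d$.*

The original statement is the case

$$
\kappa=\left\lfloor\frac{d+1+3\lceil2\nu\rceil}{2}\right\rfloor=\lceil2\nu\rceil+\left\lceil\frac{\lceil2\nu\rceil+d}{2}\right\rceil .
$$

This value satisfies the inequality in Condition 2, strictly so unless $2\nu$ is an integer.

**Theorem 2** (full model, general conditions). *Each of the following sets of conditions implies that (3) is valid in $\mathbb R^d$.*

**(A)**

1. *$\boldsymbol\nu$ is a Bernstein matrix;*
2. *$\boldsymbol\alpha^{-2}$ is a Bernstein matrix on the same supporting points;*
3. *$\boldsymbol S_A=\boldsymbol\sigma\,\boldsymbol\alpha^{-d}\,\Gamma(\boldsymbol\nu+d/2)/\Gamma(\boldsymbol\nu)$ is positive semidefinite.*

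**(B)** *For some symmetric matrix $\boldsymbol\psi$ with positive entries,*

1. *$\boldsymbol\psi$ is conditionally negative semidefinite;*
2. *$\boldsymbol\nu$ is conditionally negative semidefinite;*
3. *$\boldsymbol\alpha^2\boldsymbol\psi-\boldsymbol\nu$ is conditionally negative semidefinite;*
4. *$\boldsymbol S_B=\boldsymbol\sigma\,\boldsymbol\psi^{\boldsymbol\nu+d/2}\,\boldsymbol\alpha^{2\boldsymbol\nu}e^{-\boldsymbol\nu}/\Gamma(\boldsymbol\nu)$ is positive semidefinite.*

**Theorem 3** (full model, simplified conditions). *Let $\boldsymbol\nu$ be conditionally negative semidefinite. Then (3) is valid in $\mathbb R^d$ in each of the following cases.*

**(A)** *$\boldsymbol\nu\boldsymbol\alpha^{-2}$ is conditionally negative semidefinite and $\boldsymbol\sigma\,\boldsymbol\alpha^{-d}\boldsymbol\nu^{\boldsymbol\nu+d/2}e^{-\boldsymbol\nu}/\Gamma(\boldsymbol\nu)$ is positive semidefinite.*

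**(B)** *For some $\beta>0$, $\boldsymbol\alpha^2-\beta\boldsymbol\nu$ is conditionally negative semidefinite and $\boldsymbol\sigma\,(\boldsymbol\alpha^2/\beta)^{\boldsymbol\nu}e^{-\boldsymbol\nu}/\Gamma(\boldsymbol\nu)$ is positive semidefinite.*

## 4. Comparison with the Proofs in Emery et al. (2022)

### 4.1 General Statements

*Theorem 2B.* The rescaling by $\boldsymbol\psi$ and the grouping of terms around $t-1-\ln t$ come from Emery et al. (2022). They apply this grouping to the weights of a Gaussian mixture for $t\le1$, and use another factorization for $t>1$. We observe that the first grouping works for all $t>0$ and applies directly to (4). The Gaussian mixture, the lemma on the multivariate Gaussian model and the case distinction all disappear.

Identity (8) also explains the hypotheses. Conditions (B.1)–(B.3) hold exactly when its exponent $\boldsymbol E(t,w)$ is conditionally negative semidefinite for all $t>0$ and $w\ge0$. For the converse direction, note that

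$$
\boldsymbol\psi=\lim_{w\to\infty}\frac{\boldsymbol E(1,w)}{w},\qquad
\boldsymbol\nu=\lim_{t\to0}\frac{\boldsymbol E(t,0)}{-\ln t},\qquad
\boldsymbol\alpha^2\boldsymbol\psi-\boldsymbol\nu=\boldsymbol E(1,0).
$$

*Theorem 2A.* The factorization of the spectral density is that of Emery et al. (2022), who then invoke the three theorems listed in Table 1. Lemma 2 replaces all three by a direct computation from (5). Its last step shows that the product of two isotropic exponential variograms is a variogram. That fact is due to Ma (2007), and we claim no priority for its verification. Porcu and Schilling (2011) deduce it from their general product theorem, whereas here the special case is enough.

*Theorem 1.* Our proof uses none of the constructions in the original one. It rests on the classical Laplace transform of $1-\cos t$, which is the simplest case in the study of the complete monotonicity of $x^{-b}(1+x^2)^{-a}$ (Askey and Pollard, 1974; Fields and Ismail, 1975; Moak, 1987).

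### 4.2 Example

The smaller exponent in Theorem 1 does admit more models than the original one. Take $d=2$ and $\nu=0.6$. Let $\alpha_{ii}=\sigma_{ii}=1$, and let $\alpha_{ij}=2$ and $\sigma_{ij}=\rho\ge0$ for $i\ne j$. Condition 1 holds, and for any $p\ge2$ Condition 2 reads $\rho\le2^{-\kappa}$. The original exponent $\kappa=4$ allows $\rho\le0.0625$. The exponent $\kappa=3.2$ allows $\rho\le2^{-3.2}\approx0.109$.

## 5. Conclusions

All the validity conditions of Emery et al. (2022) can be read from the spectral density (4), without auxiliary covariance families. Conditions (B) state that the exponent in a gamma integral is conditionally negative semidefinite. Conditions (A) rest on the subadditivity of the exponential spectral density in its scale parameter. The parsimonious conditions rest on the inequality $\cos t\le1$.

## Appendix A. Technical Lemmas with their Proofs

The first lemma is due to Schoenberg (1938). We include its standard proof (Berg et al., 1984, Chapter 3) for completeness.

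**Lemma 1.** *If $\boldsymbol A$ is conditionally negative semidefinite, then $\exp(-\boldsymbol A)$ is positive semidefinite.*

*Proof.* Let $\boldsymbol P=[a_{ip}+a_{pj}-a_{ij}-a_{pp}]_{i,j=1}^p$. Given $\boldsymbol x\in\mathbb R^p$, subtract $\sum_ix_i$ from its last coordinate to obtain a vector $\boldsymbol y$ with zero sum. Then $\boldsymbol x^\top\boldsymbol P\boldsymbol x=-\boldsymbol y^\top\boldsymbol A\boldsymbol y\ge0$. By Schur's theorem, $\exp(\boldsymbol P)=\sum_{l\ge0}\boldsymbol P^l/l!$ is positive semidefinite. Finally, $e^{-a_{ij}}=v_iv_je^{P_{ij}}$ with $v_i=e^{a_{pp}/2-a_{ip}}$. ∎

**Lemma 2.** *If $\boldsymbol A$ and $\boldsymbol B$ are Bernstein matrices with the same supporting points $\boldsymbol s_1,\dots,\boldsymbol s_p\in\mathbb R^n$, then $\boldsymbol A\ln(\boldsymbol 1+\boldsymbol B)$ is conditionally negative semidefinite.*

*Proof.* Let $\boldsymbol r=[\|\boldsymbol s_i-\boldsymbol s_j\|]_{i,j=1}^p$. For $a>0$, put $\boldsymbol e_a=\exp(-a\boldsymbol r)$ and $\boldsymbol\gamma_a=\boldsymbol 1-\boldsymbol e_a$. By (5) and the limit $\boldsymbol r=\lim_{a\to0}\boldsymbol\gamma_a/a$, both $\boldsymbol A$ and $\boldsymbol B$ are limits of finite nonnegative combinations of $\boldsymbol 1$ and the $\boldsymbol\gamma_a$. By continuity, we may assume that they are such combinations.

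Write $\boldsymbol B=c_0\boldsymbol 1+\sum_{k\ge1}c_k\boldsymbol\gamma_{b_k}$, and set

$$
c=1+c_0+\sum_{k\ge1}c_k,\qquad \boldsymbol Q=\frac1c\sum_{k\ge1}c_k\boldsymbol e_{b_k},\qquad q=\frac1c\sum_{k\ge1}c_k<1 .
$$

The entries of $\boldsymbol Q$ lie in $[0,q]$, and $\boldsymbol 1+\boldsymbol B=(1+c_0)(\boldsymbol 1-\boldsymbol Q)/(1-q)$. Hence

$$
\ln(\boldsymbol 1+\boldsymbol B)=\ln(1+c_0)\,\boldsymbol 1+\sum_{l\ge1}\frac{q^l\boldsymbol 1-\boldsymbol Q^l}{l}. \tag{6}
$$

Since $\boldsymbol e_a\boldsymbol e_b=\boldsymbol e_{a+b}$, the matrix $\boldsymbol Q^l$ is a nonnegative combination of matrices $\boldsymbol e_b$, with total weight $q^l$. So $q^l\boldsymbol 1-\boldsymbol Q^l$ is the same combination of the $\boldsymbol\gamma_b$. By (6), $\boldsymbol A\ln(\boldsymbol 1+\boldsymbol B)$ is therefore a convergent nonnegative combination of matrices of the forms

$$
\boldsymbol 1,\qquad \boldsymbol\gamma_a=\boldsymbol 1-\boldsymbol e_a,\qquad \boldsymbol\gamma_a\boldsymbol\gamma_b=\boldsymbol 1-(\boldsymbol e_a+\boldsymbol e_b-\boldsymbol e_{a+b}).
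$$

It remains to show that $\boldsymbol e_a$ and $\boldsymbol e_a+\boldsymbol e_b-\boldsymbol e_{a+b}$ are positive semidefinite. Apply (1) and (2) in $\mathbb R^n$ with $\nu=1/2$. They express $\boldsymbol e_a$ as the integral of the positive semidefinite matrix $[\cos\langle\boldsymbol s_i-\boldsymbol s_j,\boldsymbol\omega\rangle]_{i,j=1}^p$ against the weight

$$
f_a(\boldsymbol\omega)=C_n\,a\,(a^2+\|\boldsymbol\omega\|^2)^{-(n+1)/2},\qquad C_n>0 .
$$

As $f_a/a$ decreases in $a$,

$$
f_{a+b}=a\,\frac{f_{a+b}}{a+b}+b\,\frac{f_{a+b}}{a+b}\le f_a+f_b . \tag{7}
$$

Both weights $f_a$ and $f_a+f_b-f_{a+b}$ are thus nonnegative, as required. ∎

## Appendix B. Proofs

By Section 2.2, it suffices to show that (4) is positive semidefinite for each fixed $w\ge0$.

*Proof of Theorem 1.* Put $\lambda=\nu+d/2$, $m=\lceil\lambda\rceil$ and $\varepsilon=\kappa-2\nu-m\ge0$. Up to a positive scalar factor, (4) equals

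$$
(\boldsymbol\sigma\boldsymbol\alpha^\kappa)\,\boldsymbol\alpha^{-\varepsilon}\,\boldsymbol M,\qquad\text{where }\boldsymbol M=\boldsymbol\alpha^{-m}(\boldsymbol\alpha^2+w)^{-\lambda}.
$$

By Lemma 1, $e^{-t\boldsymbol\alpha}$ is positive semidefinite for every $t>0$. Hence so are

$$
\boldsymbol\alpha^{-\varepsilon}=\int_0^\infty\frac{t^{\varepsilon-1}}{\Gamma(\varepsilon)}\,e^{-t\boldsymbol\alpha}\,\mathrm dt
\qquad\text{and}\qquad
\boldsymbol R(v):=\frac{1}{\boldsymbol\alpha(\boldsymbol\alpha^2+v)}=\int_0^\infty\frac{1-\cos(t\sqrt v)}{v}\,e^{-t\boldsymbol\alpha}\,\mathrm dt
$$

for $\varepsilon,v>0$, and by continuity also for $\varepsilon=0$ and $v=0$. If $\lambda=m$, then $\boldsymbol M=\boldsymbol R(w)^m$. If $\lambda<m$, the beta integral gives

$$
\boldsymbol M=\frac{\Gamma(m)}{\Gamma(\lambda)\,\Gamma(m-\lambda)}\int_0^\infty u^{m-\lambda-1}\,\boldsymbol R(w+u)^m\,\mathrm du .
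$$

By Schur's theorem, $\boldsymbol M$ is positive semidefinite, and then so is (4). ∎

*Proof of Theorem 2.* (A) Formula (4) can be written as

$$
\pi^{d/2}\,\widetilde{\mathbf K}(\boldsymbol\omega)=\boldsymbol S_A\,\exp\!\big(-(\boldsymbol\nu+d/2)\ln(\boldsymbol 1+w\boldsymbol\alpha^{-2})\big).
$$

The matrices $\boldsymbol\nu+d/2$ and $w\boldsymbol\alpha^{-2}$ are Bernstein matrices with the same supporting points. By Lemmas 2 and 1, the exponential is positive semidefinite. Condition (A.3) and Schur's theorem give the result.

(B) For $t>0$, let

$$
\boldsymbol E(t,w)=tw\,\boldsymbol\psi+(t-1-\ln t)\,\boldsymbol\nu+t\,(\boldsymbol\alpha^2\boldsymbol\psi-\boldsymbol\nu).
$$

The three scalar coefficients are nonnegative, so $\boldsymbol E(t,w)$ is conditionally negative semidefinite by (B.1)–(B.3). Moreover, $e^{-\boldsymbol E(t,w)}=e^{\boldsymbol\nu}\,t^{\boldsymbol\nu}\,e^{-t\boldsymbol\psi(\boldsymbol\alpha^2+w)}$. Euler's integral $\int_0^\infty t^{\lambda-1}e^{-tx}\,\mathrm dt=\Gamma(\lambda)x^{-\lambda}$, applied to each entry with $\lambda=\nu_{ij}+d/2$ and $x=\psi_{ij}(\alpha_{ij}^2+w)$, turns (4) into

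$$
\pi^{d/2}\,\widetilde{\mathbf K}(\boldsymbol\omega)=\boldsymbol S_B\int_0^\infty e^{-\boldsymbol E(t,w)}\,t^{d/2-1}\,\mathrm dt . \tag{8}
$$

The integral is positive semidefinite by Lemma 1. Condition (B.4) and Schur's theorem give the result. ∎

*Proof of Theorem 3.* As in Emery et al. (2022), we specialize Theorem 2B. For (A), take $\boldsymbol\psi=\boldsymbol\nu\boldsymbol\alpha^{-2}$. Then $\boldsymbol\alpha^2\boldsymbol\psi-\boldsymbol\nu=\boldsymbol 0$, and $\boldsymbol S_B$ is the matrix assumed to be positive semidefinite. For (B), take $\boldsymbol\psi=\boldsymbol 1/\beta$. Then $\boldsymbol\alpha^2\boldsymbol\psi-\boldsymbol\nu=(\boldsymbol\alpha^2-\beta\boldsymbol\nu)/\beta$, and $\boldsymbol S_B$ is $\beta^{-d/2}$ times the matrix assumed to be positive semidefinite. ∎

## References

Apanasovich, T. V., Genton, M. G., and Sun, Y. (2012). A valid Matérn class of cross-covariance functions for multivariate random fields with any number of components. *Journal of the American Statistical Association*, 107, 180–193.

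Askey, R. and Pollard, H. (1974). Some absolutely monotonic and completely monotonic functions. *SIAM Journal on Mathematical Analysis*, 5, 58–63.

Berg, C., Christensen, J. P. R., and Ressel, P. (1984). *Harmonic Analysis on Semigroups*. Springer.

Dörr, C. and Schlather, M. (2022). Covariance models for multivariate random fields resulting from pseudo cross-variograms. arXiv:2207.02839.

Emery, X., Porcu, E., and White, P. (2022). Flexible validity conditions for the multivariate Matérn covariance in any spatial dimension and for any number of components. arXiv:2101.04235. Journal version: New validity conditions for the multivariate Matérn coregionalization model, with an application to exploration geochemistry. *Mathematical Geosciences*, 54.

Fields, J. L. and Ismail, M. E. H. (1975). On the positivity of some ${}_1F_2$'s. *SIAM Journal on Mathematical Analysis*, 6, 551–559.

Gneiting, T., Kleiber, W., and Schlather, M. (2010). Matérn cross-covariance functions for multivariate random fields. *Journal of the American Statistical Association*, 105, 1167–1177.

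Lantuéjoul, C. (2002). *Geostatistical Simulation: Models and Algorithms*. Springer.

Ma, C. (2007). Why is isotropy so prevalent in spatial statistics? *Proceedings of the American Mathematical Society*, 135, 865–871.

Matérn, B. (1986). *Spatial Variation*, 2nd edition. Springer.

Moak, D. S. (1987). Completely monotonic functions of the form $s^{-b}(s^2+1)^{-a}$. *Rocky Mountain Journal of Mathematics*, 17, 719–726.

Porcu, E. and Schilling, R. L. (2011). From Schoenberg to Pick–Nevanlinna: Toward a complete picture of the variogram class. *Bernoulli*, 17, 441–455.

Schilling, R. L., Song, R., and Vondraček, Z. (2010). *Bernstein Functions: Theory and Applications*. De Gruyter.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44, 522–536.

Yarger, D. and Bhadra, A. (2023). Multivariate confluent hypergeometric covariance functions with simultaneous flexibility over smoothness and tail decay. arXiv:2312.05682.
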